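# Weak Strategy-Proofness on Symmetric Domains: Iterated Borda Counts and Solvable Groups

Claude

*Autonomous unpublished manuscript*

## Introduction

A voting rule that is manipulable in general may be safe on a restricted domain of preferences. Consider the Condorcet Cycle, in which each column is a ranking:

$$U^{CC}=\left\{\begin{matrix}x&y&z\\y&z&x\\z&x&y\end{matrix}\right\}$$

This domain treats all alternatives alike, and the Borda Count cannot be manipulated on it. It is also the multiplication table of the group of order three. Which other groups can take its place? We show that, for anonymous and neutral rules with a continuum of voters, they are exactly the solvable groups.

Let $X$ be a finite set of at least two alternatives. A **domain** $U$ is a nonempty set of strict rankings of $X$, which we call **types**. A **profile** $u$ gives the proportion $u_R$ of voters of each type $R\in U$. A **voting rule** $F$ assigns to each profile either a winner in $X$ or a tie, written $\varnothing$. We require the profiles with a winner to be dense, and we assume no other regularity.

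We use the following axioms.

**Anonymity** (A) - The outcome depends only on the proportions. This is built into our definition of a profile.

**Neutrality** (N) - If $\sigma$ permutes $X$, and both $u$ and $\sigma u$ are profiles on $U$, then $F(\sigma u)=\sigma F(u)$.

**Pareto** (P) - If all voters prefer $y$ to $x$, then $x$ does not win.

A **manipulation** is a pair of profiles $u,u'$ with distinct winners $x=F(u)$ and $y=F(u')$, such that every type with $u'_R<u_R$ prefers $y$ to $x$. Its size is $\frac12\sum_R|u_R-u'_R|$, the proportion of voters who must misreport.

**Strategy-Proofness** (SP) - There is no manipulation.

**Weak Strategy-Proofness** (WSP) - For some $\varepsilon>0$, there is no manipulation of size less than $\varepsilon$.

Call a domain **rich** if every alternative is ranked neither first nor last by some type. Dasgupta and Maskin (2019) proved the next theorem under SP, and Carlstein (2020) weakened the hypothesis to WSP.

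***Theorem (Dasgupta and Maskin; Carlstein).*** *On a rich domain with three alternatives, a rule satisfying P, A, N, and WSP is the Borda Count or Condorcet's Method.*

We allow any finite number of alternatives. A **symmetry** of $U$ is a permutation of $X$ that maps $U$ to itself. The domain is **symmetric** if its symmetries act transitively on $X$. On such domains, both classical rules are instances of one procedure.

**Iterated Borda Count** - Divide $X$ into at least two parts of equal size, arranged in a cycle. Divide each part likewise, and continue down to single alternatives. The election runs in rounds, starting from $Y=X$. If $Y$ has parts $Y_0,\dots,Y_{k-1}$, a voter whose favorite in $Y$ lies in $Y_i$ is assigned the ballot

$$Y_i\succ Y_{i+1}\succ\dots\succ Y_{i-1}\qquad(\text{indices mod }k).$$

The part with the highest Borda score advances, and a tie for the highest score gives $\varnothing$. A round with $k=2$ is a majority vote.

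For example, take two slates of three alternatives. Let $U$ consist of the 18 rankings that put one slate above the other and order each slate by a column of its own Condorcet Cycle. We can choose a slate by majority and then apply the Borda Count within it. This rule is neither the Borda Count nor Condorcet's Method.

The parts need not be intervals of the rankings. Consider the symmetric domain

$$\left\{\begin{matrix}w&x&y&z\\x&y&z&w\\z&w&x&y\\y&z&w&x\end{matrix}\right\}.$$

Here two majority rounds, beginning with $\{w,x\}$ against $\{y,z\}$, elect the Condorcet winner.

Our first theorem says that no other kind of rule can occur.

***Theorem 1.*** *Suppose that $U$ is symmetric and $F$ satisfies A, N, and WSP on $U$. Then there is an iterated Borda Count $F^*$ such that $F(u)=F^*(u)$ whenever both name a winner. The ties of $F^*$ lie in finitely many hyperplanes, and $F^*$ satisfies P and SP on $U$.*

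So on symmetric domains, and apart from ties, A, N, and WSP already give both P and SP. The theorem determines the form of the rule; it does not list the domains. We can, however, say exactly which symmetries are possible. Recall that a subgroup $H$ of $G$ is **subnormal** if there is a series $H=H_0\trianglelefteq H_1\trianglelefteq\dots\trianglelefteq H_r=G$.

***Theorem 2.*** *For a transitive group $G$ of permutations of $X$, the following are equivalent.*

1. *Some $G$-invariant domain admits a rule satisfying A, N, and WSP.*
2. *Some $G$-orbit of rankings admits a rule satisfying P, A, N, and SP.*
3. *$G$ is solvable, and the stabilizer of an alternative is subnormal in $G$.*

***Corollary 3.*** *List a nontrivial finite group $G$ as $g_1,\dots,g_m$, and form the domain $\{gg_1\succ\dots\succ gg_m:g\in G\}$. The list can be chosen so that this domain admits a rule satisfying A, N, and WSP if and only if $G$ is solvable.*

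The first group that fails is therefore the alternating group $A_5$, with 60 alternatives.

***Corollary 4.*** *Let $|X|$ be prime. A symmetric domain admits a rule satisfying A, N, and WSP if and only if it consists of the cyclic shifts of one ranking. Apart from ties, the rule is then the Borda Count.*

Several earlier results are related. Dasgupta and Maskin (2020) allow any number of alternatives, but impose Independence of Irrelevant Alternatives and obtain majority rule. Kim and Roush (1980) considered manipulation on domains arising from permutation groups. Barbie, Puppe, and Tasnádi (2006) studied the domains on which the Borda Count is non-manipulable, including the cyclic ones. Recursively nested cycles appear in Puppe and Tasnádi (2008). Those two papers fix the rule in advance. Nehring and Puppe (2007) characterize strategy-proof rules under generalized single-peakedness.

The construction for Theorem 2 is a simple nesting of known cyclic domains. Our contribution is the converse, which assumes nothing about the domain except symmetry.

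The proof has five steps. Step 1 shows that the winning regions are polyhedral cones. It begins with the device, due to Dasgupta and Maskin and developed by Carlstein, of cutting a large deviation into small ones. Step 2 describes the faces of these cones. Step 3 reads one ranking from the top down and assembles the cones into blocks. Step 4 finds a partition that every symmetry respects. Step 5 deduces the results.

## Step 1

Let $G$ be a transitive group of symmetries of $U$, and let $F$ satisfy A, N, and WSP. Write

$$V=\Big\{v\in\mathbb R^U:\sum_Rv_R=0\Big\},\qquad v(M)=\sum_{R\in M}v_R,\qquad N(y,x)=\{R:y\succ_Rx\}.$$

Let $e_R$ be the unit vectors, $1_M$ the indicator of $M\subseteq U$, and $M^c$ its complement. Let $c$ be the uniform profile, and $\Omega$ the set of profiles with all proportions positive.

A **conical system** consists of finite sets $X$ and $U$, a ranking of $X$ for each type (repetitions allowed), and a group $G$ acting compatibly on both sets and transitively on $X$. It also has cones $K_x\subseteq V$, called **cells**, with $gK_x=K_{gx}$ and the following properties.

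- **(C1)** The cells cover $V$ and have nonempty, disjoint interiors.
- **(C2)** Each cell is defined by inequalities of the form $v(M)\le0$.
- **(C3)** If $x\ne y$, $v\in\operatorname{int}K_x$, and $v'\in\operatorname{int}K_y$, then $v'_R<v_R$ for some $R\in N(x,y)$.

***Lemma 1.*** *There is a conical system such that $F(u)\in\{x,\varnothing\}$ whenever $u-c\in\operatorname{int}K_x$.*

**1.I** We first find directions in which the outcome is monotone. Let

$$D_R=\{v\in V:v_S<0\text{ for all }S\ne R\}.$$

Suppose that $u,u'\in\Omega$ have winners and $u'-u\in D_R$. If the profiles are close, WSP gives $F(u')\succeq_RF(u)$, since only voters of type $R$ need to misreport to pass from $u'$ to $u$. In general, subdivide the segment and perturb the division points so that they have winners. As $D_R$ is open, the same conclusion follows.

Let $A_x$ be the closure in $\Omega$ of the profiles in $\Omega$ won by $x$. These sets cover $\Omega$, and

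$$u\in A_x,\quad u'\in A_y,\quad u'-u\in D_R\quad\Longrightarrow\quad y\succeq_Rx.\tag{1}$$

Put $O_x=\Omega\setminus\bigcup_{y\ne x}A_y$, an open subset of $A_x$. By symmetry, $A_x$ is nonempty and some type $R$ ranks $x$ first. For $u\in A_x$, (1) gives $(u+D_R)\cap\Omega\subseteq O_x$. This convex set has $u$ in its closure and contains all points of $\Omega$ near $e_R$. Hence $O_x$ is connected and dense in $A_x$.

**1.II** Take $u\in O_x$, and let $q$ be a nearest point of $(c+V)\setminus O_x$. We claim that the coordinates of $n=(u-q)/|u-q|$ take only two values.

If $q\notin\Omega$, then $n$ is normal to a facet of the simplex, and the claim holds. Otherwise, suppose that some $n_R$ is neither the largest nor the smallest value. Then there are $d,d'\in D_R$ with $n\cdot d>0>n\cdot d'$. For small $t>0$, both $q+td$ and $q-td'$ are closer to $u$ than $q$ is, so they lie in $O_x$. Applying (1) twice gives $q\in O_x$, a contradiction.

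So only finitely many vectors $n$ occur.

**1.III** We show that $O_x$ is an open convex polytope. Let $\delta$ be the distance to its complement in $c+V$. With $u$ and $n$ as above,

$$\delta(u+d)\le|\delta(u)n+d|\le\delta(u)+n\cdot d+\frac{|d|^2}{2\delta(u)}.\tag{2}$$

Along a compact segment in $O_x$, this reads $\delta(t')\le\delta(t)+s(t)(t'-t)+C(t'-t)^2$, where $s$ takes finitely many values. Exchanging $t,t'$ and adding gives $s(t')-s(t)\le2C(t'-t)$ for $t'>t$. Since $s$ has finitely many values, it is nonincreasing. The Lipschitz function $\delta$ has derivative $s$ almost everywhere, so it is concave on the segment.

The pairs of points joined by a segment in $O_x$ form a nonempty open subset of $O_x\times O_x$. This subset is also closed, because $\delta$ on such a segment is at least its minimum at the endpoints. By connectedness, $O_x$ is convex.

Concavity and (2) now give $\delta(u')\le n\cdot(u'-q)$ throughout $O_x$. So $q$ lies on the supporting hyperplane with normal $n$. The points $q$ are dense in the boundary, so these finitely many hyperplanes cut out $O_x$. By 1.II, each inequality is an upper bound on some $u(M)$.

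**1.IV** The closures $\overline{O_x}$ cover the simplex and are permuted by $G$. Since $G$ fixes $c$, they all contain $c$. Let $K_x$ be the tangent cone of $\overline{O_x}$ at $c$. Then (C1) and (C2) hold. Since $\overline{O_y}\subseteq c+K_y$ for every $y$, we have $O_x=(c+\operatorname{int}K_x)\cap\Omega$.

If (C3) failed, we could perturb $v'$ so that $v'_R>v_R$ for all $R\in N(x,y)$. Profiles with winners near $c+tv$ and $c+tv'$ would then give arbitrarily small manipulations. So (C3) holds.

Finally, suppose that a boundary profile $u$ has $u-c\in\operatorname{int}K_x$ and has a winner $y\ne x$. By (C3), applied to $u$ and a profile in $O_y$, some $R\in N(x,y)$ has $u_R>0$. A small group of type $R$ can spread its reports over all the types and reach a profile in $O_x$ that has a winner. This contradicts WSP, and Lemma 1 is proved.

## Step 2

In Steps 2–4 we work with an arbitrary conical system with $|X|\ge2$.

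Call $M\subset U$ a **wall** of $x$ if $v(M)\le0$ defines a facet of $K_x$. It is **tight** at $v$ if $v(M)=0$. By transitivity, we can choose a type $t_x$ that ranks $x$ first and a type $b_x$ that ranks $x$ last.

**2.I** Perturbing into the interiors and applying (C3) gives, for $t>0$,

$$v\in\operatorname{int}K_x,\quad v+t(e_R-e_S)\in K_y\quad\Longrightarrow\quad y\succeq_Rx\ \text{ and }\ x\succeq_Sy.\tag{3}$$

So moving mass to $t_x$, or away from $b_x$, never leaves $K_x$. Thus *$t_x$ lies in no wall of $x$, and $b_x$ lies in every wall of $x$.* In particular, two walls of $x$ are never disjoint and never cover $U$. They are therefore nested, or else they **cross**, meaning that all four combinations of membership occur.

Suppose that $\lambda:U\to[0,1]$ has minimum $0$ and maximum $1$, and that $\lambda\cdot v\le0$ on $K_x$. By Farkas' lemma, $\lambda$ is a constant plus a nonnegative combination of indicators of walls of $x$. Evaluating at $t_x$ and $b_x$ shows that the constant is $0$ and the weights sum to $1$. In particular, if $\varnothing\ne M\ne U$ and $v(M)\le0$ on $K_x$, then $M$ is a wall of $x$.

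***Lemma 2.*** *Let $x\ne y$. There is an identity*

$$\sum_M\alpha_M1_M+\sum_L\beta_L1_L=1,\tag{4}$$

*in which both sums are convex combinations with positive weights, the $M$ are walls of $x$ contained in $N(y,x)$, and the $L$ are walls of $y$. Moreover, $x$ has walls $M,M'$, tight on $K_x\cap K_y$, with*

$$t_y\in M\subseteq N(y,x)\subseteq M'.\tag{5}$$

*Proof.* By (C3), the open cone $\operatorname{int}K_x-\operatorname{int}K_y$ misses the cone $\{d\in V:d_R\ge0\text{ for }R\in N(y,x)\}$. Separate them by a nonconstant $\lambda$ that is nonnegative on the second cone. That cone contains $e_R-e_S$ whenever $S\in N(x,y)$, so $\lambda$ takes its minimum on all of $N(x,y)$.

Normalize $\lambda$ to have minimum $0$ and maximum $1$. We have $\lambda\cdot v\le0$ on $K_x$ and $\lambda\cdot v\ge0$ on $K_y$. Expanding $\lambda$ in walls of $x$, and $1-\lambda$ in walls of $y$, gives (4). Every wall used is tight on $K_x\cap K_y$, and evaluation at $t_y$ shows that $t_y$ lies in each $M$. The identity with $x$ and $y$ exchanged supplies $M'$. ∎

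Call $y\ne x$ a **neighbor of $x$ across $M$** if $K_y$ contains a point of $K_x$ at which $M$ is the only tight wall of $x$. Lemma 2 shows that then $N(y,x)=M$, and $M^c$ is a wall of $y$.

**2.II** A point of a face of $K_x$ is **generic** if every set of mass zero at that point has mass zero on the whole face. Divide $U$ into **atoms** according to membership in the walls of $x$ that are tight there. Every tight wall of every cell at the point is a union of atoms, since its indicator is a linear combination of those walls and a constant. By (5), *distinct cells at the point have their top types in distinct atoms.*

***Lemma 3.*** *Suppose that exactly two walls $M,L$ of $x$ are tight at a generic point of a face.*

*(a) If $M\subset L$, exactly one cell at the point is a neighbor across $L$, and it has the wall $M\cup L^c$.*

*(b) If $M$ and $L$ cross, let $w$ occupy the local quadrant $v(M),v(L)>0$. Then $N(w,x)\in\{M,L\}$, and neither $M$ nor $L$ is a wall of $w$.*

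*Proof.* Part (b) follows from (5). In (a), there are three atoms. So there are exactly three cells: $x$, a neighbor $y$ across $M$, and a neighbor $z$ across $L$. The local picture is planar, so $y$ and $z$ are neighbors of each other.

The set $N(z,y)$ is a union of atoms containing $L\setminus M$. It cannot be $L$, since $y$ already has the wall $M^c$. It cannot be $M^c$, since $z$ would then have the disjoint walls $M$ and $L^c$. So it is $L\setminus M$, and its complement is a wall of $z$. ∎

***Lemma 4.*** *The walls of $x$ split into chains under inclusion, and walls in different chains cross.*

*Proof.* Otherwise, there are two crossing walls and a third that is nested with both. Choose such a triple for which the union minus the intersection is minimal. Reversing all rankings and negating all cells gives another conical system, with every wall complemented. So we may assume that the crossing walls $M_1,M_2$ lie inside the third wall $B$. Put $A=M_1\cap M_2$.

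We first isolate the triple on a face. At the point

$$\sum_{S\notin B}(e_{t_x}-e_S)+\sum_{S\in A}(e_S-e_{b_x}),$$

a wall $M$ of $x$ has mass $-|M\setminus B|-|A\setminus M|$. So the tight walls are those between $A$ and $B$. By minimality, two crossing tight walls intersect in $A$, and lie in no common tight wall other than $B$. We may therefore enlarge $M_1,M_2$ to be maximal among the tight walls other than $B$.

Put $D=B\setminus(M_1\cup M_2)$. Every further tight wall either lies strictly between $A$ and some $M_i$, or is contained in $A\cup D$. For each $i$, the walls of the first kind form a chain. Make them slack by a small transfer within $M_i\setminus A$, from the smallest of them to a type outside the largest. If $D\ne\varnothing$, next move a much smaller mass from $A$ to $M_1\setminus A$, and the same mass from $D$ to $M_2\setminus A$. This makes the walls of the second kind slack. Pass to a generic point of the resulting face.

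**Case 1:** $D=\varnothing$. There are four atoms, so at most four cells. Hence only $M_1,M_2,B$ are tight, and there is one neighbor across each. By Lemma 3(a), the neighbor across $B$ has the walls $M_1\cup B^c$ and $M_2\cup B^c$. These cover $U$, a contradiction.

**Case 2:** $D\ne\varnothing$. There are five atoms, so at most five cells. Use the independent coordinates $s=v(B)$ and $a_i=v(M_i)$. A two-valued combination of $1,1_B,1_{M_1},1_{M_2}$ cannot involve both $M_1$ and $M_2$. So the only possible local boundaries are $s=0$, $a_i=0$, and $a_i=s$.

Locally, $K_x=\{s,a_1,a_2\le0\}$. Let $z$ occupy $\{s>0,\ a_1,a_2<0\}$. It has the wall $B^c$, so it has neither wall $M_i$. By Lemma 3(a), locally $K_z=\{s\ge0,\ a_1,a_2\le s\}$.

For $\{i,j\}=\{1,2\}$, let $w_i^+$ occupy $\{0<a_j<s<a_i\}$, and let $w_i^-$ occupy $\{s<a_j<0<a_i\}$. None of these is $x$ or $z$, and

$$N(w_i^+,z)=M_i\cup B^c,\qquad N(w_i^-,x)=M_i.$$

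Thus $w_1^+\ne w_2^+$ and $w_1^-\ne w_2^-$. Also $w_i^+\ne w_j^-$, because a type in $M_i\setminus M_j$ has $w_i^+\succ z\succ x\succ w_j^-$. Only three cells are available besides $x$ and $z$, so we may assume that $w_1^+=w_1^-$.

This cell meets both sides of each of $s=0$, $a_2=0$, and $a_2=s$. So locally it is $\{a_1\ge0,\ a_1\ge s\}$, and it is a neighbor of both $w_2^+$ and $w_2^-$. It follows that $w_2^+$ has the walls $M_1\cup B^c$ and $B\setminus M_2$, while $w_2^-$ has the walls $M_1$ and $M_2^c$. Both top types then lie in the atom $M_2\setminus M_1$. But the two cells differ, since only the first has points with $a_1>0$. This is a contradiction. ∎

## Step 3

A chain of $k-1$ walls can be written as

$$P_1,\quad P_1\cup P_2,\quad\dots,\quad P_1\cup\dots\cup P_{k-1}$$

for a unique partition of $U$ into nonempty **classes** $P_0,\dots,P_{k-1}$, indexed mod $k$. Let the **sector** $\Sigma_i$ be the cone on which $v(P_1\cup\dots\cup P_i)$ is the largest of the $k$ partial sums, the sum for $i=0$ being zero. The walls of $\Sigma_i$ are

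$$P_{i+1},\quad P_{i+1}\cup P_{i+2},\quad\dots,\quad P_i^c.$$

The $k$ sectors tile $V$, and we call them the **fan** of the chain.

A **block** is a polyhedral cone that is a union of cells, and whose walls form a union of whole chains of each of those cells. Every cell is a block.

Fix a type $R$ with favorite $z_0$. Let $Q_0=K_{z_0}$, with set of walls $\mathcal E_0$. Given $Q_{h-1}\ne V$, let $z_h$ be the best alternative for $R$ whose cell is not contained in $Q_{h-1}$. The next lemma defines $Q_h$.

***Lemma 5.*** *At each stage $h\ge1$, the following hold.*

*(a) $R$ lies in exactly one wall $J_h$ of $z_h$, and $N(z_f,z_h)=J_h$ for all $f<h$.*

*(b) $J_h^c$ is the smallest wall of a chain in $\mathcal E_{h-1}$. Delete this chain to obtain $\mathcal E_h$, and let $Q_h$ be the cone defined by $\mathcal E_h$. In the fan of the deleted chain, $Q_{h-1}=Q_h\cap\Sigma_0$ and $K_{z_h}\subseteq Q_h\cap\Sigma_1$.*

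*(c) If $g\in G$ and $gz_{h-1}=z_h$, then $gQ_{h-1}=Q_h\cap\Sigma_1$.*

*(d) Every $Q_h\cap\Sigma_i$ is an image of $Q_{h-1}$ under $G$. Hence $Q_h$ is a block.*

We first record what completed stages say about an arbitrary alternative $x$. For each such stage $f$, choose $\gamma_f\in G$ with $\gamma_fz_f=x$. Put $L_f=\gamma_fJ_f$, and let $\mathcal C_f$ be its chain at $x$.

By (c), $\gamma_{f-1}Q_{f-1}=\gamma_f(Q_f\cap\Sigma_1)$, whatever the choices. So the chains $\mathcal C_f$ are distinct, and $\gamma_fQ_f$ is defined by the walls of $x$ outside $\mathcal C_1,\dots,\mathcal C_f$. The type $\gamma_fR$ gives two further facts.

- **(L1)** Some type lies in $L_f$ and in no other wall of $x$. In particular, $L_f$ is the largest wall of $\mathcal C_f$.
- **(L2)** If $N(w,x)=L_f$, then $K_w\subseteq\gamma_fQ_{f-1}$. In particular, $w$ has every wall of $x$ outside $\mathcal C_1,\dots,\mathcal C_f$.

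Moving mass from $t_x$ to the type in (L1) makes $L_f$ tight without affecting any other wall of $x$. This will supply the faces that we need.

We prove the lemma by induction. Write $Q=Q_{h-1}$, $\mathcal E=\mathcal E_{h-1}$, and $z=z_h$.

**3.I** *Proof of (b) and the first part of (a).* By (5), some wall $J$ of $z$ contains $R$. Choose $E\in\mathcal E$ and $v\in\operatorname{int}K_z$ with $v(E)>0$. Note that $R\notin E$.

Suppose that a type $S$ lies outside $E\cup J$. Moving enough mass from $S$ to $R$ then leaves $K_z$ while keeping $v(E)>0$. By (3), we reach a cell outside $Q$ that $R$ prefers to $z$, which is impossible. So $J^c\subseteq E$.

A neighbor of $z$ across $J$ is better for $R$, so it lies in $Q$. It has the nested walls $J^c$ and $E$. Since $Q$ is a block, $J^c\in\mathcal E$, and the hyperplane $v(J)=0$ separates $K_z$ from $Q$. Any wall of $z$ containing $R$ has its facet inside $Q$, hence inside this hyperplane. So $J$ is unique.

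Now take any $E\in\mathcal E$ other than $J^c$. We have $v(E)\le0$ on the facet of $J$, so Farkas' lemma gives

$$1_E=\sum_{M\ne J}\alpha_M1_M+\beta1_J+\kappa,\qquad\alpha_M\ge0,$$

where $M$ runs over the walls of $z$. Evaluation at $R$ gives $\beta=-\kappa$. Evaluation at $t_z$ gives $\kappa\in\{0,1\}$. Evaluation at $b_z$ gives $\sum\alpha_M\in\{0,1\}$, and $0$ is excluded because $E\ne\varnothing,J^c$. An integer-valued convex combination of distinct indicators has only one term. So $E$ is either a wall of $z$, or the disjoint union of $J^c$ and a wall of $z$.

A wall of $z$ cannot be disjoint from $J$, so $J^c$ is the smallest wall of its chain in $\mathcal E$. Let $P_0,\dots,P_{k-1}$ be the classes of this chain, so that $P_1=J^c$. A wall of $z$ also cannot contain $J^c$. Hence $z$ has all the walls in $\mathcal E_h$ and all the walls of $\Sigma_1$. These $|\mathcal E|$ walls define $Q^+=Q_h\cap\Sigma_1$, and (b) follows.

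**3.II** *Proof of the rest of (a).* Let $f<h$. Since $R\in N(z_f,z)$, (5) gives $N(z_f,z)\subseteq J$. Apply (4) with $x=z$ and $y=z_f$. If some $M$ in the identity contains $R$, then $M=J$ and we are done.

Otherwise, every $L$ contains $R$. Then $f\ge1$, the only $L$ is $J_f$, and the only $M$ is $J_f^c$. Thus $J_f^c\subseteq J$, which makes $J_f^c$ and $J^c$ disjoint walls of $z_0$. This is impossible.

**3.III** *Proof of (c).* Form $\mathcal C_1,\dots,\mathcal C_{h-1}$ at $z$, using $\gamma_{h-1}=g$. The block $gQ$ is defined by the $|\mathcal E|$ walls of $z$ outside these chains. So it suffices to show that no wall of $Q^+$ belongs to a chain $\mathcal C_f$ with $f<h$. Write $L=L_f$.

**3.III.1** Suppose that $\mathcal C_f$ is the chain of $J$. Then $L=J$, since both are largest walls. By (a) and (L2), the alternatives $z_0,\dots,z_{h-1}$ share at least $|\mathcal E_{f-1}|>|\mathcal E|$ walls. But $z_i$ has no wall containing $J_i^c$, so it has none of the walls deleted at stage $i$. Their common walls are therefore exactly $\mathcal E$, a contradiction.

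It remains to exclude a wall $M\in\mathcal C_f\cap\mathcal E_h$. By (L2) and the choice of $z$,

$$N(w,z)=L\ \Rightarrow\ J\text{ is a wall of }w,\qquad N(w,z)=J\ \Rightarrow\ M\text{ is a wall of }w.\tag{6}$$

**3.III.2** Suppose that $M=L$. There is a face of $K_z$ on which exactly $L$ and $J$ are tight. Lemma 3(b) contradicts (6) there. So $L\notin\mathcal E_h$.

**3.III.3** Suppose that $M\subsetneq L$, and put $C=L\setminus M$. Start inside the facet of $M$, make $L$ and $J$ tight, and pass to a generic point of this face. The coordinates $v(M),v(L),v(J)$ are independent.

Locally, the block $\gamma_fQ_f$ is $\{v(J)\le0\}$. By (d) at stage $f$, it is divided near our point into three blocks, one for each sector of $\mathcal C_f$ at the point. Their top types lie in the atoms $L^c\setminus J$, $M\setminus J$, and $C\setminus J$, respectively. So each contains just one cell at the point. Call these $z,y',y$. Then $N(y,z)=L$. Also, $y'$ has the walls $C$ and $J$, so $b_{y'}\in C\cap J$.

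Locally, $Q$ is $\{v(J)\ge0,\ v(M)\le0\}$. The remaining quadrant $\{v(J),v(M)\ge0\}$ is therefore filled by cells that have the walls $J^c$ and $M^c$. Their top types lie in the atom $M\cap J$, so there is just one such cell $w$.

This cell is a neighbor of $y$ across $J$. It also meets $K_z$ at points where only $M$ and $J$ are tight, so $N(w,z)\in\{M,J\}$. The type $b_{y'}$ lies outside $M$ and has $w\succ y\succ z$. Hence $N(w,z)=J$, contradicting (6).

This proves (c). In particular, $Q^+$ is a block, and the chain of $J$ at $z$ consists exactly of the walls of $\Sigma_1$.

**3.IV** *Proof of (d).* For $k=2$ this follows from (c), so let $k\ge3$. Put $x=z_{h-1}$, and choose $\gamma\in G$ with $\gamma z=x$. By (c), $\gamma Q^+=Q$. Thus $L=\gamma J$ is the largest wall of a chain of $Q$.

If $L=P_0^c$, then $\gamma$ preserves $\mathcal E_h$ and sends each $P_{i+1}$ to $P_i$. Its powers give (d).

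Suppose instead that $L\in\mathcal E_h$. The type $\gamma R$ lies in $L$ and in no other wall of $x$. Every $y$ with $N(y,x)=L$ lies in $\gamma Q$, and so has the wall $P_0^c$.

Take a generic point of the face of $K_x$ on which exactly $L$ and $P_0^c$ are tight. Let $y$ be the neighbor across $L$ there, and take $w$ from Lemma 3(b). Since $y$ has the wall $P_0^c$ and $w$ does not,

$$N(w,x)=N(w,y)=P_0^c.$$

Neither $w$ nor $y$ has the wall $L$, so both lie outside $Q_h$. In particular, $z\succ_Ry$.

By (a), $N(x,z)=J=P_1^c$. So types in $P_2$ have $w\succ x\succ z$. Since $P_2$ is a wall of $z$ in the chain of $J$, (5) and Lemma 4 give $N(w,z)\subseteq J$. Types in $P_1$ therefore have $z\succ w\succ y$.

Hence $N(y,z)\subseteq J$, and the inclusion is strict because $R\in J$ prefers $z$. By (5), $t_y$ lies in a wall of $z$ strictly inside $J$. Every such wall is contained in $P_0^c$, which is a wall of $y$. This is impossible, and Lemma 5 is proved.

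## Step 4

Each stage deletes a chain, so $Q_n=V$ for some $n$. The sectors of the last fan are then blocks. Let $k$ be their number, and number the distinct images of this fan under $G$ as $1,\dots,t$.

***Lemma 6.*** *Either $t=1$, or $t=k=2$. Every choice of one sector from each fan contains a cell.*

Each cell lies in one sector of each fan, which gives it an **address** in $\mathbb Z_k^t$. The walls of these sectors form $t$ distinct chains of the cell. We call them **global**, and we call its other walls **local**.

The last chain $\mathcal C_n$ of $x$ is global, and by Lemma 5(c) it does not depend on the choices $\gamma_f$. Let $\tau(x)$ be the number of its fan. By symmetry, $\tau$ takes every value. From (L2) we obtain:

$$\text{If }N(w,x)\text{ is the largest wall of a chain of }x\text{ other than }\mathcal C_n,\text{ then }w\text{ has all the walls in }\mathcal C_n.\tag{7}$$

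**4.I** A neighbor across the largest wall in fan $i$ has the $i$th coordinate of its address lowered by one, and its other coordinates unchanged. So all addresses occur. The top types then realize every combination of one class from each fan. In particular, the class masses in different fans can be varied independently.

Let $Z\subseteq V$ be the subspace on which all these classes have mass zero. For each local wall $M$ of $x$, choose a neighbor $y_M$ across it. This neighbor has the same address as $x$. So

$$\sum_M(e_{t_x}-e_{t_{y_M}})$$

lies in $K_x\cap Z$ and makes every local wall of $x$ slack. Thus no local wall is tight at a generic point of $Z$. By (5), such a point belongs to at most one cell of each address. It belongs to exactly one, because all sectors are invariant under translation by $Z$.

Let $x,y$ be cells at such a point, with addresses $a\ne b$. They meet at nearby points where the tight walls of $x$ are one from each fan with $a_i\ne b_i$. By (5), $N(y,x)$ is one of these walls. So it is the union of the classes $a_i+1,\dots,b_i$ of a single fan $i$. Call $i$ the **color** of the pair. From (7):

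$$\text{If }b\text{ arises by lowering some coordinates of }a\text{ by one, including coordinate }\tau(x),\text{ then the color is }\tau(x).\tag{8}$$

**4.II** We show that $\tau$ depends only on the address. Let $x\ne x'$ have the same address $a$. By (5), the type $t_{x'}$ lies in a wall $W$ of $x$. This wall is local, and we may take it to be the largest in its chain.

By (L1), there is a point $v\in K_x\cap Z$ at which $W$ is the only tight local wall of $x$. Take a generic $v'\in Z$ very near $v$, with $v'(W)>0$. Let $y$ and $w$ be the cells at $v'$ with addresses $a$ and $a-(1,\dots,1)$. Both contain $v$. By (5), $N(y,x)=W$, so $t_{x'}$ prefers $y$ to $x$.

Let $J$ be the largest wall of $y$ in fan $\tau(y)$. It is also a wall of $x$, and $N(w,y)=J$ by (8). Choose a type $S$ that lies in $J$ and in no other wall of $y$. A wall of $y$ containing $N(x,y)$ contains $t_x$, so it is local. Thus $w\succ_Sy\succ_Sx$.

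Now apply (5) to $N(w,x)$. The upper wall is tight at $v$ and contains $S$, so it is $W$ or $J$. The lower wall is in the same chain, is tight at $v$, and contains $t_w$. In either case it equals the upper wall. But $w$ lacks the largest wall of every global chain of $x$. So (7) forces $N(w,x)=J$ and $\tau(x)=\tau(y)$.

We have moved to a cell that $t_{x'}$ prefers, keeping both the address and $\tau$. Repeating, we reach $x'$. So we may write $\tau(a)$, and from now on we use the colors at one generic point of $Z$.

**4.III** Suppose that $k=2$. If $\tau(a)=i\ne j=\tau(b)$, then by (8), $a$ and $b$ cannot differ in both coordinates $i$ and $j$. It follows that the address opposite to $a$ also has value $i$. Applying the same restriction to it, we see that $a$ agrees with $b$ in exactly one of the coordinates $i,j$.

Fix one such $b$ for each $j\ne i$. An address with value $i$ is then determined by its $i$th coordinate. Hence $2^t\le2t$, and $t\le2$.

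**4.IV** Suppose that $k\ge3$. No triangle has three different colors, since we could choose the three classes independently to produce a cyclic preference. (Colorings with this property go back to Gallai (1967).)

Let $a,a'$ differ only in coordinate $i$, and let $b$ differ from both in every coordinate. We claim that $(a,b)$ and $(a',b)$ have the same color. Otherwise, we may assume that their colors are $i$ and $j\ne i$. The entries $a_i,a'_i,b_i$ are distinct, so some class of fan $i$ ranks $a$ between $a'$ and $b$. Choosing a suitable class of fan $j$ closes a cycle, a contradiction.

Since $k\ge3$, any two ordered pairs of distinct elements of $\mathbb Z_k$ are connected by changing one entry at a time while keeping the entries distinct. So all pairs of addresses that differ in every coordinate have the same color. By (8), $\tau$ is constant, and $t=1$. This proves Lemma 6.

## Step 5

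**5.I** We prove two statements about every conical system, by induction on $|X|$.

- Some iterated Borda Count elects $x$ at $u$ exactly when $u-c\in\operatorname{int}K_x$.
- The stabilizer $G_x$ is joined to $G$ by a subnormal series with cyclic quotients.

Both are trivial for one alternative. Otherwise, partition $X$ by addresses. The group $G$ permutes the parts transitively.

**Case 5.I.1:** $t=1$. Let $Y_i$ be the set of alternatives in sector $\Sigma_i$. A type has its favorite in $Y_i$ exactly when it belongs to $P_i$. The classes have equal size, so for $v=u-c$ we have $v(P_i)=u(P_i)-1/k$.

On the cyclic ballots, the Borda score of $Y_i$ minus that of $Y_{i-1}$ is

$$(k-1)u(P_i)-\big(1-u(P_i)\big)=k\,v(P_i).$$

So $Y_i$ is the unique Borda winner exactly when $v\in\operatorname{int}\Sigma_i$.

The sector $\Sigma_{i-1}$ lies across the largest wall of $\Sigma_i$, so $G$ preserves the cyclic order of the sectors. Hence the stabilizer of a part is normal in $G$, with cyclic quotient.

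**Case 5.I.2:** $t=k=2$. The four combinations of classes have equal size, so each class contains half the types. Fan 1 is therefore a majority vote between two halves of $X$.

Let $x$ be a type's favorite within one half. The type cannot lie in the wall of $x$ from fan 2, since a neighbor across that wall lies in the same half. So fan 2 is a majority vote between the two parts of either half.

The group $G$ acts on the four parts through a subgroup of the symmetries of a square. This is a $2$-group, so the stabilizer of a part is joined to $G$ by steps of index two.

**The remaining rounds.** In either case, let $Y$ be a part, $H$ its stabilizer, and $Q$ the intersection of its sectors. Then $H$ is transitive on $Y$. Let $T$ be the set of types whose favorite lies in $Y$. The point

$$v_0=\frac{1_T}{|T|}-\frac{1_U}{|U|}$$

is fixed by $H$. It is interior to $Q$, because the walls of $Q$ are disjoint from $T$. So the cells containing $v_0$ are exactly those of $Y$.

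Their tangent cones $K'_x$ at $v_0$ form a conical system for $H$, with the same types and with rankings restricted to $Y$. We have $K_x=K'_x\cap Q$, since the $K_x$ cover $Q$ and the larger cones $K'_x$ have disjoint interiors. The induction hypothesis supplies the remaining rounds and the rest of the series.

**5.II** *Proof of Theorem 1.* Apply 5.I to the system of Lemma 1. The resulting rule $F^*$ agrees with $F$ whenever both name a winner, and its ties lie on the boundaries of the cells. It satisfies SP by (C3). It also satisfies P: if everyone preferred $y$ to the winner, the whole electorate could manipulate to a profile won by $y$. ∎

**5.III** *Proof of Theorem 2.* Clearly (2) implies (1). Assume (1). By Lemma 1 and 5.I, there is a series

$$G_x=H_0\trianglelefteq H_1\trianglelefteq\dots\trianglelefteq H_r=G$$

with cyclic quotients. The $r$th derived subgroup of $G$ lies in $G_x$. Being normal, it fixes every alternative, so it is trivial. This gives (3).

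Now assume (3). Refine a subnormal series to one as above, with nontrivial cyclic quotients, and let $h_j$ generate $H_j$ modulo $H_{j-1}$. Divide each set $gH_jx$ into the parts $gh_j^iH_{j-1}x$, cyclically ordered by $i$. Normality makes this cyclic order independent of the choice of $g$. Let $\Gamma\supseteq G$ be the group of all permutations that preserve these nested partitions and cyclic orders.

Call a ranking *lexicographic* if, at every division, it ranks the parts as intervals in their cyclic order, starting anywhere. Let $U$ be the $G$-orbit of one such ranking, and let $F$ be the iterated Borda Count for these partitions.

Suppose that alternatives $y$ and $z$ are first separated in a division into $k$ parts, with the part of $z$ coming $d$ places after that of $y$. By the score formula in 5.I.1,

$$F(u)=y\ \Rightarrow\ u(N(z,y))<\frac dk,\qquad F(u)=z\ \Rightarrow\ u(N(z,y))>\frac dk.$$

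The first implication gives P. Misreports by voters who prefer $z$ to $y$ cannot raise $u(N(z,y))$, so $F$ satisfies SP. Every alternative is first in some ranking in $U$, so these proportions are nonconstant and ties lie in finitely many hyperplanes.

Finally, a permutation that takes one lexicographic ranking to another belongs to $\Gamma$, and the count commutes with $\Gamma$. So $F$ satisfies N, and (2) holds. ∎

**5.IV** *Proof of the corollaries.* For Corollary 3, apply Theorem 2 to $G$ acting on itself by left multiplication. The stabilizers are trivial, and the orbits of rankings are exactly the domains in the statement.

For Corollary 4, suppose that a rule exists. The parts in 5.I have equal size and $|X|$ is prime, so $t=1$ and $k=|X|$. The cells are then the sectors themselves. Any two sectors are neighbors, so the types preferring sector $j$ to sector $i$ are $P_{i+1}\cup\dots\cup P_j$. Thus $P_i$ consists of the single ranking $i\succ i+1\succ\dots\succ i-1$, and $F^*$ is the Borda Count. The converse is the one-round case of 5.III. ∎
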